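# Tight Bounds on the Impact of Multidimensional Local Differential Privacy on Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Makhlouf, Stefanović, Arcolezi and Palamidessi gave conditions under which randomized response on one sensitive attribute can only move the disparity of a learned model towards zero. They proposed obfuscating the other attributes as the next step. We show that their guarantees then fail by a factor exponential in the number of attributes, and we determine that factor.

Suppose that attribute $i$ has budget $\varepsilon_i$ and is misreported with probability $q_i$, and that the sensitive attribute has budget $\varepsilon_0$. Under their hypotheses, the worst-case amplification of the disparity of the learned scores is exactly
$$\tanh(\varepsilon_0/2)\prod_{i\ge1}\bigl(1+q_i\tanh(\varepsilon_i/4)\bigr).$$
For binary attributes, no attribute-wise mechanism with the same privacy levels does better.

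For their majority-rule model with deterministic labels, a single constant governs the reversal, amplification and creation of discrimination. It equals $1$ exactly when $\sum_i q_i\le1$. We determine it within a factor of $2$ for equal budgets and alphabets. For binary attributes sharing a budget $\varepsilon$, its supremum is exactly $e^{\varepsilon/8}$.

## 1 Introduction

A model that decides on loans or admissions should protect the people it is trained on and treat fairly the people it is applied to. Local differential privacy (LDP) addresses the first requirement by randomizing each record before collection. The noise also changes the model, and so bears on the second.

Makhlouf et al. [1] analyzed this effect for a model trained on obfuscated records and applied to true ones. They obfuscate only a binary sensitive attribute, using randomized response (RR) [2]. They prove that the conditional statistical disparity of the private model lies between zero and its original value. Under further assumptions, the same holds for statistical disparity and equal opportunity difference.

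Other attributes can reveal the sensitive one, so [1] closes by proposing a formal study of multidimensional data. Experiments are encouraging: they report that obfuscating several attributes reduces disparity more effectively than obfuscating one [3]. *We ask how much of the guarantee of [1] can survive this extension.*

The obstruction is that a small population concentrated at one record can outvote a much larger population spread around it. We measure this with two constants of the mechanism, which we show to be the optimal constants in inequalities replacing those of [1]. Our main contribution is to compute them for RR (Theorem 4.1) and to bound them below for every attribute-wise mechanism on binary data (Theorem 4.2).

The consequences can be extreme even with noise-free labels. In Section 5, statistical disparity goes from $0.02$ to $1$ on data satisfying the hypotheses of [1]. All proofs are in Appendix A.

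## 2 Related Work

**Local privacy and fairness.** The multidimensional studies [3, 4] are experimental. Mozannar et al. [5] learn fair predictors from a privatized sensitive attribute. Ghoukasian and Asoodeh [6] design mechanisms for that attribute that minimize the unfairness of the data. Like [1], both leave the other attributes unchanged.

**Noise in the other attributes.** It is known that such noise can do harm. It creates loss discrepancies in linear regression [7], and smoothing a classifier can shrink decision regions [8]. Liu et al. [9] show that privatizing the non-sensitive inputs of a fixed decision maker can worsen fairness. We know of no earlier determination of the worst case in the framework of [1].

**Averaging operators.** Our constant $\Lambda$ is the optimal constant in a covering lemma of the kind used by Devroye and Wagner [10]. Aldaz [11] identified its analogue for averages over metric balls. Our constant $\ell$ is its weak-type counterpart, and we use the classical link between weak-type bounds, equilibrium measures and maximum principles (see [12]). Our factor-$2$ bound combines Lubell's random chain [13] with a second-moment argument in the spirit of [14]. To our knowledge, the values we obtain for RR are new.

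## 3 Preliminaries and Notation

A record is $(A,X,Y)$. The group $A$ and the outcome $Y$ are binary, both groups have positive probability, and $X$ lies in a finite set $\mathcal X$. A *measure* is a function $\mu:\mathcal X\to[0,\infty)$, with mass $\|\mu\|=\sum_x\mu(x)$. The unit mass at $z$ is $\delta_z$.

### 3.1 The framework

The baseline model is trained on $(A,X,Y)$, and the LDP model on an obfuscated version $(A',X',Y)$. Both are evaluated on true records. As in the analysis of [1], we identify frequencies with probabilities, and the server does not invert the noise. Define
$$\Delta_a(x)=\mathbb P[Y=1,X=x,A=a]-\mathbb P[Y=0,X=x,A=a]$$
and $\Gamma_a(x)=\Delta_a(x)/\mathbb P[X=x,A=a]$, with $0/0=0$. Define $\Delta'_a$ and $\Gamma'_a$ likewise from $(A',X',Y)$.

The *majority-rule* models of [1] predict
$$\hat Y_a(x)=\mathbf 1[\Delta_a(x)\ge0],\qquad \hat Y'_a(x)=\mathbf 1[\Delta'_a(x)\ge0].$$
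They threshold the *scores* $(1+\Gamma_a(x))/2$ and $(1+\Gamma'_a(x))/2$, which are the learned probabilities of a positive outcome. Labels are *deterministic* if $Y$ is a function of $(X,A)$.

### 3.2 Local Differential Privacy

We have $A'=A$ with probability $p=e^{\varepsilon_0}/(1+e^{\varepsilon_0})$, where $\varepsilon_0>0$. Put $\rho=2p-1=\tanh(\varepsilon_0/2)$.

Independently, $X$ passes through a channel $Q(x,z)=\mathbb P[X'=x\mid X=z]>0$ on $\mathcal X$. The channel is $\varepsilon$-LDP, meaning that $Q(x,z)\le e^\varepsilon Q(x,z')$ for all $x,z,z'$. We write $Q\mu(x)=\sum_zQ(x,z)\mu(z)$.

In *independent RR*, $X=(X_1,\dots,X_d)$, where $X_i$ has $k_i\ge2$ values and budget $\varepsilon_i>0$. Each $X_i$ is independently replaced by a uniformly chosen different value with probability
$$q_i=\frac{k_i-1}{e^{\varepsilon_i}+k_i-1}.$$
Here $\varepsilon=\sum_{i=1}^d\varepsilon_i$. *Combined RR* treats all of $X$ as one attribute, so it is the case $d=1$.

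### 3.3 Fairness

We use the three metrics of [1].

- **Conditional statistical disparity:** $\mathrm{CSD}_x=\hat Y_1(x)-\hat Y_0(x)$.
- **Statistical disparity:** $\mathrm{SD}=\mathbb E[\hat Y_1(X)\mid A=1]-\mathbb E[\hat Y_0(X)\mid A=0]$.
- **Equal opportunity difference:** $\mathrm{EOD}$ is the same difference, conditioned also on $Y=1$.

We write $\mathrm{SD}_{\rm s}$ for statistical disparity with scores in place of predictions. Primed metrics refer to the LDP model, evaluated on the true $(A,X,Y)$.

## 4 Quantitative Analysis of the Impact of Multidimensional Privacy on Fairness

**Definition.** The *leverage* and the *amplification* of a channel $Q$ are
$$\ell=\sup\left\{\frac{\|\mu\|}{\|\nu\|}:\ Q\mu\le Q\nu\text{ on }\operatorname{supp}\mu\right\},\qquad
\Lambda=\sup_{\varphi,z}\sum_x\frac{\varphi(x)Q(x,z)}{Q\varphi(x)},$$
where $\mu,\nu,\varphi$ range over nonzero measures.

Thus $\ell$ is the size of the largest population that a population of size $1$ can outvote, after obfuscation, at every record the former occupies. The first lemma compares the constants and shows that the winning population can be placed at one record.

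**Lemma 4.1.** *For every $\varepsilon$-LDP channel, $1\le\ell\le\Lambda\le1+\varepsilon\ell$. If $\ell>1$, there are a measure $\mu$ of mass $\ell$ and a point $z\notin\operatorname{supp}\mu$ such that $Q\mu=Q\delta_z$ on $\operatorname{supp}\mu$.*

The second lemma extends [1, Lemma 4.1].

**Lemma 4.2.** *We have $\Delta'_a=Q(p\Delta_a+(1-p)\Delta_{1-a})$. Suppose further that $X\perp A$. Let $P$ be the law of $X$, and put $Nf=Q(Pf)/QP$ and $\theta_a=\mathbb P[A=1\mid A'=a]$. Then*
$$\Gamma'_a=N\bigl(\theta_a\Gamma_1+(1-\theta_a)\Gamma_0\bigr),\qquad 0<\theta_1-\theta_0\le\rho,$$
*with equality on the right for groups of equal size.*

### 4.1 Leverage and amplification of attribute-wise mechanisms

**Theorem 4.1 (Quantification of $\Lambda$ and $\ell$).** *For independent RR:*

1. *$\displaystyle\Lambda=\prod_{i=1}^d\bigl(1+q_i\tanh(\varepsilon_i/4)\bigr)$.*
2. *$\ell=1$ if and only if $\sum_iq_i\le1$.*
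3. *Suppose that all $k_i=k$ and all $\varepsilon_i=\varepsilon/d$. Put $t=e^{-\varepsilon/d}$, $c=(1-t)/(tq_1)$, and*
$$g_r=\sum_{j=0}^rc^j\,\frac{\binom rj^2}{\binom dj},\qquad M_r=\frac1{t^rg_r},\qquad M=\max_{0\le r\le d}M_r.$$
*Then $M\le\ell\le2M$.*
4. *If all $k_i=k$, then $\ell\le\Lambda\le e^{(1-1/k)\varepsilon/4}$ for every $d$ and every split of $\varepsilon$. For the equal split, both constants converge to this bound as $d\to\infty$.*

The value $M_r$ comes from spreading $\mu$ uniformly over the records that differ from $z$ in exactly $r$ attributes. Part 3 says that no other configuration beats the best such sphere by more than a factor of $2$.

Redesigning the mechanism for each attribute does not remove the effect.

**Theorem 4.2 (Lower bound for attribute-wise mechanisms).** *Let $Q=Q_1\otimes\dots\otimes Q_d$ be any product of channels on $\{0,1\}$. Let $\varepsilon_i>0$ be the least budget for which $Q_i$ is LDP, and let $\varepsilon=\sum_i\varepsilon_i$. Then*
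$$\Lambda\ \ge\ \Lambda_{\rm RR}:=\prod_{i=1}^d\left(1+\frac{\tanh(\varepsilon_i/4)}{1+e^{\varepsilon_i}}\right),\qquad \ell\ \ge\ \frac{\Lambda_{\rm RR}-1}{\varepsilon}.$$

**Discussion.** For a fixed alphabet and a fixed budget per attribute, both constants of independent RR grow exponentially in $d$. By Lemma 4.1, they have the same exponent. In contrast, combined RR has $\ell=1$ and $\Lambda<2$ at every budget.

Part 4 shows that this separation needs a large total budget. This is consistent with the observation in [3] that independent and combined obfuscation differ only at high $\varepsilon$.

### 4.2 Impact of LDP on conditional statistical disparity

When only $A$ is obfuscated, $\mathrm{CSD}_x$ is never reversed [1, Theorem 4.1]. The following bound replaces that statement.

**Theorem 4.3 (Impact on CSD).** *Consider distributions with $X\perp A$ and deterministic labels.*

1. *$\mathbb P[\mathrm{CSD}_X=1,\ \mathrm{CSD}'_X=-1]\le\ell\;\mathbb P[\mathrm{CSD}_X=-1]$.*
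2. *If $1<\gamma<\ell$, there is such a distribution for which these two probabilities are $\gamma/(1+\gamma)$ and $1/(1+\gamma)$. For independent RR, it has $\mathrm{SD}=(\gamma-1)/(\gamma+1)$ and $\mathrm{SD}'=-1$.*

**Discussion.** A fraction of about $1/(1+\ell)$ of the population can impose its direction of discrimination on everyone else. Under independent RR, a minority can do so exactly when the expected number of misreported attributes of $X$ exceeds one.

### 4.3 Impact of LDP on statistical disparity

We now adopt the hypotheses of [1, Theorem 4.2]: independence of $X$ and $A$, and *uniform discrimination*. Up to exchanging the groups, the latter says that $\Gamma_1\ge\Gamma_0$ everywhere. When only $A$ is obfuscated, these hypotheses give $0\le\mathrm{SD}'\le\mathrm{SD}$.

**Theorem 4.4 (Impact on SD).** *Consider distributions with $X\perp A$ and $\Gamma_1\ge\Gamma_0$.*

1. *We have $0\le\mathrm{SD}'_{\rm s}\le\rho\Lambda\,\mathrm{SD}_{\rm s}$, and the factor $\rho\Lambda$ is optimal for every channel. For independent RR, it is attained with $A,X_1,\dots,X_d$ mutually independent.*
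2. *We have $\mathrm{SD}'\ge0$. With deterministic labels, $\mathrm{SD}'\le(1+\ell)\,\mathbb P[Y=1\mid A=1]$.*
3. *If $\ell>1$ and $0<\gamma<\rho\ell$, there is such a distribution with deterministic labels and*
$$\mathrm{SD}=\mathbb P[Y=1\mid A=1]=\frac1{1+\gamma},\qquad \mathrm{SD}'\ge\frac{\gamma}{1+\gamma}.$$
*For independent RR, it has $\mathrm{SD}'=1$.*

**Discussion.** The lower half of the guarantee of [1] survives. For scores, the upper half survives if and only if $\rho\Lambda\le1$. For the majority rule, an exponentially small disparity can become total.

If labels may be coin flips, ties make the majority rule unstable for a trivial reason. Take equal groups, $Y=A$ at one record $z$, and $\Gamma_1=\Gamma_0=0$ elsewhere. Then $\mathrm{SD}=\mathbb P[X=z]$, while $\mathrm{SD}'=1$ for every channel. This is why we state the majority-rule results for deterministic labels. Their examples do not depend on ties.

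### 4.4 Impact of LDP on equal opportunity difference

Labels of the form $Y=f(X)$ satisfy the *reliable $Y$* assumption of [1], namely $Y\perp A\mid X$. The baseline model is then always correct, and obfuscating only $A$ keeps it so.

**Theorem 4.5 (Impact on EOD).** *Consider distributions with $Y=f(X)$ in which both groups contain positive outcomes.*

1. *We have $\mathrm{EOD}=0$ and $\mathrm{EOD}'\le\ell\;\mathbb P[Y=0]/\mathbb P[Y=1,A=0]$.*
2. *For independent RR with $\ell>1$, the constant is optimal. There are such distributions with $\mathrm{CSD}_x=0$ for all $x$, $\mathrm{SD}=0$ and $\mathrm{EOD}'=1$, in which $\mathbb P[Y=1,A=0]/\mathbb P[Y=0]$ is arbitrarily close to $\ell$.*

## 5 Synthetic Examples and Discussion

The figures in this section are computed from the formulas above. Give every $X_i$ ten values, and give every attribute, including $A$, the budget $\ln9$. Then $t=1/9$, $q_i=1/2$, $c=16$, $\rho=0.8$ and $\Lambda=(5/4)^d$.

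| $d$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Radius $r$ | 1 | 1 | 1 | 3 | 6 |
| Lower bound $M_r$ on $\ell$ | 1 | 1.42 | 2.14 | 7.24 | 69.19 |
| Upper bound $\Lambda$ on $\ell$ | 1.56 | 1.95 | 3.05 | 9.31 | 86.74 |

Now take $d=20$ and equal groups. Let $U_r$ be uniform on the records at Hamming distance $r$ from a record $z$. In each group, $2\%$ of the people have $X=z$, and the rest follow some $U_r$.

| | Rest of group 0 | Rest of group 1 | Label at $z$ | Label elsewhere | Effect of LDP |
|---|---|---|---|---|---|
| E1 | $U_6$ | $U_6$ | $1-A$ | $A$ | SD: $0.96\to-1$ |
| E2 | $U_6$ | $U_6$ | $A$ | $0$ | SD: $0.02\to1$ |
| E3 | $U_6$ | $U_{20}$ | $0$ | $1$ | SD: $0\to0.98$, EOD: $0\to1$ |

The effects follow from Lemma 4.2 and two ratios.

- The ratio $49\,QU_6/Q\delta_z$ equals $49/M_6\approx0.708<\rho$ at distance $6$, and is below $10^{-4}$ at $z$.
- The ratio $49\,QU_{20}/Q\delta_z$ is below $10^{-5}$ at distances $0$ and $6$, and exceeds $49$ at distance $20$.

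Example E2 satisfies both independence and uniform discrimination. In E3, the baseline model is perfectly accurate and perfectly fair under all three metrics. The LDP model accepts every qualified member of one group and rejects every qualified member of the other.

## 6 Conclusion

The guarantees of [1] depend on the other attributes being reported truthfully. When those attributes are obfuscated one by one, the guarantees become inequalities whose optimal constants grow exponentially with the dimension. The constants can be controlled by limiting the total budget or by randomizing the attributes jointly.

These are worst-case, population-level results for a server that does not invert the noise. They do not contradict the favorable behavior seen on benchmarks. We leave open whether $\ell=M$ always holds in Theorem 4.1(3), and which attribute-wise mechanism minimizes $\Lambda$ on larger alphabets.

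## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Taking $\mu=\nu$ gives $\ell\ge1$. If $Q\mu\le Q\nu$ on $\operatorname{supp}\mu$, then
$$\|\mu\|\le\sum_x\mu(x)\frac{Q\nu(x)}{Q\mu(x)}=\sum_z\nu(z)\sum_x\frac{\mu(x)Q(x,z)}{Q\mu(x)}\le\Lambda\|\nu\|.$$
Hence $\ell\le\Lambda$.

Next let $\|\varphi\|=1$ and $R=Q\delta_z/Q\varphi$. Privacy gives $R\le e^\varepsilon$, so both constants are finite. For $\tau\ge1$, the measure $\mu=\tau\varphi\mathbf 1_{R\ge\tau}$ satisfies $Q\mu\le\tau Q\varphi\le Q\delta_z$ on its support. Thus $\varphi\{R\ge\tau\}\le\ell/\tau$, and
$$\sum_x\varphi(x)R(x)\le1+\int_1^{e^\varepsilon}\frac\ell\tau\,d\tau=1+\varepsilon\ell.$$

For the last assertion, associate a linear program with each nonempty $S\subseteq\mathcal X$. It maximizes $\|\mu\|$ over measures $\mu,s$ on $S$ and $\nu$ on $\mathcal X$, subject to
$$\|\nu\|=1,\qquad Q\mu+s=Q\nu\ \text{ on }S.$$
The largest value among these programs is $\ell$. Choose a smallest $S$ attaining it, and a basic optimal solution.

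The nonzero variables of this solution have linearly independent columns, so there are at most $|S|+1$ of them. By minimality, $\mu>0$ on all of $S$. Therefore $s=0$, $\nu=\delta_z$ for some $z$, and the submatrix $Q_{S\times S}$ is invertible. If $z\in S$, invertibility forces $\mu=\delta_z$, and hence $\ell=1$. ∎

### A.2 Proof of Lemma 4.2

The first identity is the law of total probability. Suppose that $X\perp A$. Then $\Delta_a=\mathbb P[A=a]\,P\,\Gamma_a$, so
$$\Delta'_a=\mathbb P[A'=a]\;Q\bigl(P(\theta_a\Gamma_1+(1-\theta_a)\Gamma_0)\bigr).$$
Dividing by $\mathbb P[X'=x,A'=a]=\mathbb P[A'=a]\,QP(x)$ gives the formula for $\Gamma'_a$. Finally,
$$\theta_1-\theta_0=\frac{\operatorname{Cov}(A,A')}{\operatorname{Var}A'}=\rho\,\frac{\operatorname{Var}A}{\operatorname{Var}A'}.$$
Since $\mathbb EA'-\frac12=\rho(\mathbb EA-\frac12)$, we have $\operatorname{Var}A'\ge\operatorname{Var}A$, with equality for equal groups. ∎

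### A.3 Proof of Theorem 4.1

Put $t_i=e^{-\varepsilon_i}$ and $m_i=k_i-1$, so that $q_i=m_it_i/(1+m_it_i)$. The channel is a constant multiple of
$$K(x,y)=\prod_{i:\,x_i\ne y_i}t_i,$$
so we may compute both constants with $K$. This matrix is the tensor product of the matrices $(1-t_i)I+t_i\mathbf 1\mathbf 1^{\mathsf T}$, and is therefore symmetric and positive definite.

**Part 1.** Fix $z$, and let $v(x)=\sqrt{K(x,z)}$. We first solve $Ku=v$.

In one coordinate, drop the index $i$, list the value $z_i$ first, and put $s=\sqrt t$. Then $v=(1,s,\dots,s)$, and direct multiplication shows that the solution is
$$u=\frac{(1+s+mt,\ s,\ \dots,\ s)}{(1+s)(1+mt)}.$$
Consequently
$$\langle u,v\rangle=\frac{1+s+2mt}{(1+s)(1+mt)}=1+q\,\frac{1-s}{1+s},$$
and $(1-s)/(1+s)=\tanh(\varepsilon_i/4)$. Taking tensor products gives a positive product measure $u$ with $Ku=v$ and $\langle u,v\rangle=\prod_i(1+q_i\tanh(\varepsilon_i/4))$.

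Now take any nonzero measure $\varphi$, and put $w=v/K\varphi$ and $h=\varphi w$. The sum in the definition of $\Lambda$ is $B=\langle h,v\rangle$. By the symmetry of $K$,
$$B=\sum_x\varphi(x)w(x)^2K\varphi(x)=\sum_{x,y}\varphi(x)\varphi(y)K(x,y)\frac{w(x)^2+w(y)^2}2\ \ge\ \langle h,Kh\rangle.$$
The Cauchy–Schwarz inequality for $K$ gives
$$B^2=\langle h,Ku\rangle^2\le\langle h,Kh\rangle\langle u,Ku\rangle\le B\,\langle u,v\rangle.$$
Thus $B\le\langle u,v\rangle$. Equality holds for $\varphi=u$, because then $K\varphi=v$.

**A reduction for parts 2 and 3.** Suppose that $\ell>1$, and take $\mu,z$ from Lemma 4.1. Let $\varphi$ minimize $\langle\varphi,K\varphi\rangle-2\|\varphi\|$ over measures supported in $\operatorname{supp}\mu$. The first-order conditions give $K\varphi\ge1$ on $\operatorname{supp}\mu$, with equality on $\operatorname{supp}\varphi$. Hence
$$K\varphi=1\text{ on }\operatorname{supp}\varphi,\qquad K\varphi(z)=\langle\varphi,K\mu\rangle=\langle K\varphi,\mu\rangle\ge\ell.\tag{1}$$

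**Part 2.** Put $\bar q=\sum_iq_i$. For a function $F$, let $F_i(x)$ be its average over the $m_i$ records that differ from $x$ only in coordinate $i$. Define
$$\mathcal LF(x)=\sum_i\frac{q_i}{1-t_i}\bigl(F_i(x)-F(x)\bigr).$$
Take $F=K\delta_y$. The ratio $F_i(x)/F(x)$ is $t_i$ if $x_i=y_i$, and $1+(1-t_i)/(m_it_i)$ otherwise. The $i$th summand is therefore $-q_iF(x)$ in the first case and $(1-q_i)F(x)$ in the second. Writing $\operatorname{dist}$ for Hamming distance, we obtain
$$\mathcal L(K\delta_y)(x)=\bigl(\operatorname{dist}(x,y)-\bar q\bigr)K(x,y).\tag{2}$$

Suppose that $\bar q\le1$ and $\ell>1$. Let $F=K\varphi$, with $\varphi$ from (1). By (2), $\mathcal LF\ge0$ outside $\operatorname{supp}\varphi$. So if a point outside the support maximizes $F$, all its neighbors do too. Following a path to the support shows that $\max F=1$. This contradicts $F(z)\ge\ell$.

Conversely, suppose that $\bar q>1$, and fix $z$. Let $\mu$ give mass $q_i/((1-t_i)m_i)$ to each record that differs from $z$ only in coordinate $i$. For $y\in\operatorname{supp}\mu$, equation (2) at $x=z$ reads
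$$K\mu(y)=(\|\mu\|+1-\bar q)\,K(y,z).$$
The coefficient is positive because $K\mu>0$. Hence $\ell\ge\|\mu\|/(\|\mu\|+1-\bar q)>1$.

**Part 3, lower bound.** Relabel the values so that $z=0$. Put $m=k-1$, $D(x)=\{i:x_i\ne0\}$ and $|x|=|D(x)|$. For two attribute values $\xi,\zeta$, define
$$b(\xi,\zeta)=\begin{cases}0&\text{if }\xi=0\text{ or }\zeta=0,\\ t^{-2}-1&\text{if }\xi=\zeta\ne0,\\ t^{-1}-1&\text{otherwise.}\end{cases}$$
For $T\subseteq\{1,\dots,d\}$, let $b_T(x,y)=\prod_{i\in T}b(x_i,y_i)\ge0$. Checking each coordinate gives
$$K(x,y)=t^{|x|+|y|}\prod_i\bigl(1+b(x_i,y_i)\bigr)=t^{|x|+|y|}\sum_Tb_T(x,y).\tag{3}$$
For $\xi\ne0$, the average of $b(\xi,\zeta)$ over $\zeta\ne0$ is
$$\frac{t^{-2}+(m-1)t^{-1}}m-1=c.$$

Let $\alpha(r,j)=\binom rj/\binom dj$. This is the probability that a random $r$-set contains a fixed $j$-set, and also that a random $j$-set lies in a fixed $r$-set. Let $U_r$ be uniform on $\{|x|=r\}$. For $|x|=r$, equation (3) gives
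$$KU_r(x)=t^{2r}\sum_j\binom rjc^j\alpha(r,j)=t^{2r}g_r.$$
Thus $K(M_rU_r)=t^r=K\delta_0$ on this sphere, and $\ell\ge M_r$.

**Part 3, upper bound.** We construct random variables $\Phi_x$ such that
$$\mathbb E\Phi_x=1,\qquad \mathbb E[\Phi_x\Phi_y]\le M\,t^{-\max(|x|,|y|)}K(x,y).\tag{4}$$
The construction has three independent ingredients.

*Values.* On the $m$ nonzero values, the matrix $b-c\mathbf 1\mathbf 1^{\mathsf T}$ equals $(t^{-2}-t^{-1})(I-\mathbf 1\mathbf 1^{\mathsf T}/m)$, which is positive semidefinite. So there are independent Gaussian vectors $\psi_1,\dots,\psi_d$ such that $\psi_i(0)=0$ and, for $\xi,\zeta\ne0$,
$$\mathbb E\psi_i(\xi)=1,\qquad\mathbb E[\psi_i(\xi)\psi_i(\zeta)]=b(\xi,\zeta)/c.$$

*A chain.* Order the coordinates uniformly at random, and let $T_j$ consist of the first $j$.

*Levels.* For each $r$, define a probability distribution on $\{0,\dots,r\}$ by
$$\pi_r(j)=c^j\binom dj\alpha(r,j)^2/g_r.$$
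For $r<r'$, the ratio $\pi_{r'}(j)/\pi_r(j)$ increases with $j\le r$, and $\pi_r$ vanishes for $j>r$. So $\pi_{r'}$ stochastically dominates $\pi_r$. The quantile coupling gives random levels $J_0\le J_1\le\dots\le J_d$ with $J_r\sim\pi_r$.

For $|x|=r$, set
$$\Phi_x=\frac1{\alpha(r,J_r)}\prod_{i\in T_{J_r}}\psi_i(x_i).$$
Given $J_r=j$, the product has mean $\mathbb P[T_j\subseteq D(x)]=\alpha(r,j)$. Hence $\mathbb E\Phi_x=1$.

Now let $|x|=r\le r'=|y|$, and condition on $J_r=j$ and $J_{r'}=j'\ge j$. Averaging the two products over the $\psi_i$ gives
$$c^{-j}\,b_{T_j}(x,y)\,\mathbf 1[T_{j'}\subseteq D(y)].$$
Given $T_j=T\subseteq D(y)$, the indicator has mean $\alpha(r',j')/\alpha(r',j)$. Therefore
$$\mathbb E[\Phi_x\Phi_y\mid J_r=j,\,J_{r'}=j']=\frac{\sum_{|T|=j}b_T(x,y)}{c^j\binom dj\,\alpha(r,j)\,\alpha(r',j)}.$$
This does not depend on $j'$. Average over $j\sim\pi_r$, and use $\alpha(r,j)\le\alpha(r',j)$ and (3):
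$$\mathbb E[\Phi_x\Phi_y]=\frac1{g_r}\sum_{j=0}^r\frac{\alpha(r,j)}{\alpha(r',j)}\sum_{|T|=j}b_T(x,y)\le\frac{K(x,y)}{g_r\,t^{r+r'}}=M_r\,t^{-r'}K(x,y).$$
This proves (4).

Since $M\ge M_0=1$, we may assume that $\ell>1$. Take $\varphi$ from (1), with $z=0$, and put
$$Z=\sum_x\varphi(x)t^{|x|}\Phi_x,\qquad W=\mathbb EZ=K\varphi(0)\ge\ell.$$
By (4), the inequality $t^{\min(|x|,|y|)}\le t^{|x|}+t^{|y|}$, and (1),
$$W^2\le\mathbb EZ^2\le M\sum_{x,y}\varphi(x)\varphi(y)\,t^{\min(|x|,|y|)}K(x,y)\le2M\sum_x\varphi(x)t^{|x|}K\varphi(x)=2MW.$$
Thus $\ell\le W\le2M$.

**Part 4.** Put $\kappa=1-1/k$. Since $q_i\le\kappa$ and $\tanh(\varepsilon_i/4)\le\varepsilon_i/4$, part 1 gives $\Lambda\le e^{\kappa\varepsilon/4}$.

For the equal split, $cd\to\varepsilon/\kappa$ as $d\to\infty$. Also $\alpha(r,j)\le(r/d)^j$, so $g_r\le(1+cr/d)^r\le e^{cr^2/d}$. With $r=\lfloor\kappa d/2\rfloor$, we get
$$\ln\ell\ge\ln M_r\ge\frac{\varepsilon r}d-\frac{cr^2}d\longrightarrow\frac{\kappa\varepsilon}2-\frac{\kappa\varepsilon}4=\frac{\kappa\varepsilon}4.$$
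Together with $\ell\le\Lambda$, this proves both limits. ∎

### A.4 Proof of Theorem 4.2

Using product measures $\varphi$ shows that $\Lambda(Q)\ge\prod_i\Lambda(Q_i)$. It therefore suffices to treat one coordinate.

By the minimality of $\varepsilon_i$, we can name the two values $x,z$ so that $Q_i(o,x)=e^{-\varepsilon_i}Q_i(o,z)$ for some output $o$.

If $o=x$, then $\varphi=\delta_x$ gives $\Lambda(Q_i)\ge e^{\varepsilon_i}$, which exceeds the required factor.

If $o=z$, take $\varphi=\delta_z+\omega\delta_x$ with $\omega>0$. The sum defining $\Lambda(Q_i)$ is
$$\frac1{1+\omega\,Q_i(z,x)/Q_i(z,z)}+\frac{\omega}{1+\omega\,Q_i(x,x)/Q_i(x,z)}\ \ge\ \frac1{1+\omega e^{-\varepsilon_i}}+\frac\omega{1+\omega e^{\varepsilon_i}}.$$
The right side is the corresponding sum for binary RR. By the proof of Theorem 4.1(1), it equals the required factor for a suitable $\omega$.

The bound on $\ell$ follows from Lemma 4.1. ∎

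### A.5 Proofs of Theorems 4.3–4.5

The upper bounds for the majority rule use the definition of leverage in the form
$$Q\mu\le Q\nu\text{ on }\operatorname{supp}\mu\quad\Longrightarrow\quad\|\mu\|\le\ell\|\nu\|.\tag{5}$$
This also holds for $\nu=0$, because $Q>0$.

For the examples with $\ell>1$, take $\mu,z$ from Lemma 4.1, and put $S=\operatorname{supp}\mu$ and $\mu_\gamma=(\gamma/\ell)\mu$. Then $\|\mu_\gamma\|=\gamma$, and
$$Q\mu_\gamma\le(\gamma/\ell)\,Q\delta_z\quad\text{on }S.\tag{6}$$
For independent RR, (6) also holds at $z$. Indeed, $\langle\mu,K\mu\rangle=K\mu(z)$, so
$$0\le\langle\delta_z-\mu,K(\delta_z-\mu)\rangle=1-K\mu(z).$$
Below, $\propto$ denotes equality up to a positive constant.

**Proof of Theorem 4.3.** On $\operatorname{supp}P$ we have $\Gamma_1(x)-\Gamma_0(x)=2\,\mathrm{CSD}_x$. If $\mathrm{CSD}'_x=-1$, then $\Gamma'_1(x)<\Gamma'_0(x)$, and Lemma 4.2 gives
$$Q(P\mathbf 1_{\mathrm{CSD}=1})(x)<Q(P\mathbf 1_{\mathrm{CSD}=-1})(x).$$
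Part 1 follows by applying (5) to $P\mathbf 1_{\mathrm{CSD}=1,\,\mathrm{CSD}'=-1}$ and $P\mathbf 1_{\mathrm{CSD}=-1}$.

For part 2, take equal groups and $P=(\delta_z+\mu_\gamma)/(1+\gamma)$. Let $Y=A$ on $S$, and $Y=1-A$ at $z$. Then $\mathrm{CSD}=1$ on $S$ and $\mathrm{CSD}_z=-1$. Moreover,
$$\Delta'_1=-\Delta'_0\propto Q\mu_\gamma-Q\delta_z.$$
By (6), this is negative on $S$, and for independent RR it is negative at $z$ too. At those points $\mathrm{CSD}'=-1$. ∎

**Proof of Theorem 4.4.** Put $\sigma=\Gamma_1-\Gamma_0\ge0$. Lemma 4.2 gives $\Gamma'_1-\Gamma'_0=(\theta_1-\theta_0)N\sigma\ge0$, so $\mathrm{SD}'_{\rm s}\ge0$ and $\mathrm{SD}'\ge0$.

*Part 1.* We have $2\,\mathrm{SD}_{\rm s}=\sum_zP(z)\sigma(z)$, and
$$2\,\mathrm{SD}'_{\rm s}=(\theta_1-\theta_0)\sum_zP(z)\sigma(z)\sum_x\frac{P(x)Q(x,z)}{QP(x)}\le2\rho\Lambda\,\mathrm{SD}_{\rm s}.$$
For optimality, take equal groups, a law $P$ of full support, and $Y=A\,\mathbf 1[X=z]$. The ratio $\mathrm{SD}'_{\rm s}/\mathrm{SD}_{\rm s}$ is then $\rho$ times the inner sum. That sum is continuous in $P$, so its supremum over such $P$ and $z$ is $\Lambda$. For independent RR, it is attained by the product law $P\propto u$ from A.3.

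*Part 2.* Let $V=\{x:\Gamma_1(x)=-1,\ \hat Y'_1(x)=1\}$. On $V$ we have $0\le\Gamma'_1\le N\Gamma_1$, and so $Q(P\mathbf 1_V)\le Q(P\mathbf 1_{\Gamma_1=1})$. By (5), $P(V)\le\ell\,\mathbb P[Y=1\mid A=1]$. Finally, $\mathrm{SD}'\le P(V)+\mathbb P[Y=1\mid A=1]$.

*Part 3.* Take equal groups, $P=(\delta_z+\mu_\gamma)/(1+\gamma)$ and $Y=A\,\mathbf 1[X=z]$. Then $\mathrm{SD}=1/(1+\gamma)$, and
$$\Delta'_1\propto\rho\,Q\delta_z-Q\mu_\gamma,\qquad\Delta'_0\propto-\rho\,Q\delta_z-Q\mu_\gamma<0.$$
Since $\gamma/\ell<\rho$, inequality (6) makes $\Delta'_1$ positive on $S$. For independent RR, it is positive at $z$ too. ∎

**Proof of Theorem 4.5.** The baseline predicts $f(X)$ almost surely, so $\mathrm{EOD}=0$. Put $P_a(x)=\mathbb P[X=x,A=a]$ and $V=\{x:f(x)=1,\ \Delta'_0(x)<0\}$. Since $1-p\le p$,
$$p\Delta_0+(1-p)\Delta_1\ \ge\ p\,P_0\mathbf 1_V-p\,(P_0+P_1)\mathbf 1_{f=0}.$$
Applying $Q$ shows that $Q(P_0\mathbf 1_V)<Q((P_0+P_1)\mathbf 1_{f=0})$ on $V$. By (5), $P_0(V)\le\ell\,\mathbb P[Y=0]$. Part 1 follows because $\mathrm{EOD}'$ is at most the false negative rate of group $0$, which is $P_0(V)/\mathbb P[Y=1,A=0]$.

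For part 2, fix $1<\gamma<\ell$, and let $F=Q\mu_\gamma-Q\delta_z$. By (6), $F<0$ on $S\cup\{z\}$. Since $\sum_xF(x)=\gamma-1>0$, some $x^*\notin S\cup\{z\}$ has $F(x^*)>0$.

Let $Y=\mathbf 1[X\ne z]$ and $\mathbb P[A=1]=\eta$. Give $X$ the law $(\delta_z+\mu_\gamma)/(1+\gamma)$ in group $0$, and the law $(\delta_z+\gamma\delta_{x^*})/(1+\gamma)$ in group $1$. In both groups the baseline rejects only $z$, so $\mathrm{CSD}_x=0$ for all $x$ and $\mathrm{SD}=0$.

As $\eta\to0$, each $\Delta'_a$ converges to a positive multiple of $F$. So for small $\eta$, the LDP model rejects all of $S$ and accepts $x^*$, which gives $\mathrm{EOD}'=1$. Finally, $\mathbb P[Y=1,A=0]/\mathbb P[Y=0]=(1-\eta)\gamma$, which can be made arbitrarily close to $\ell$. ∎
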